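# Refutation rules for lattice-based logics: from Whitman's condition to undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refutation rule is sound when all its instances lead from invalid sequents to invalid sequents. Basic LE-logics, the logics of lattices with normal operators, are decidable and have complete refutation calculi. We show that the soundness of their refutation rules can nevertheless be undecidable. Suppose that a finite signature has a connective with a monotone coordinate, or connectives of positive arity in both families $\mathcal F$ and $\mathcal G$. Then soundness of one-premise refutation rules, and hence admissibility, is $\Pi^0_1$-complete. A single diamond or a single box suffices. With two diamonds or two boxes, unification is undecidable as well, and so is validity in the extension with least fixed points.

## 1 Introduction

A refutation calculus generates what a logic rejects [9], and a hybrid calculus combines derivations and refutations in the same rules [8]. The soundness of such rules is a matter of admissibility (cf. [10]). For instance, one may pass from $\varphi\nvdash\psi$ to $\varphi'\nvdash\psi'$ under all substitutions exactly when the rule from $\varphi'\vdash\psi'$ to $\varphi\vdash\psi$ is admissible.

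De Domenico, Greco, Palmigiano, Piazza and Sabatini [6] have given complete refutation display calculi for all basic LE-logics. They justify their rules one at a time, the main ones by analysing cut-free derivations, and they suggest hybrid rules as a way to go further. This raises two questions. Can the soundness of a proposed rule be checked mechanically? If not, can all sound rules at least be generated from an effective stock? For the pure lattice language $\{\wedge,\vee\}$ both answers are positive, since Nation and Paolini [15] proved that the universal theory of infinite free lattices is decidable.

In this paper, we show that both answers become negative once a single diamond or box is added. Call a finite signature $(\mathcal F,\mathcal G)$ *iterable* if some connective in it has a coordinate of order-type $1$, or if both $\mathcal F$ and $\mathcal G$ contain a connective of positive arity. We prove the following.

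- In the basic logic of any iterable signature, soundness of one-premise refutation rules is $\Pi^0_1$-complete. In its fully residuated expansion, admissibility of rules with finitely many premises is $\Pi^0_1$-complete (Theorem 1). Neither logic has a recursively enumerable basis of admissible rules.
- In any basic logic with two diamonds or two boxes, soundness is undecidable already for refutation *axioms*; equivalently, unification without parameters is undecidable. Moreover, validity becomes undecidable when least fixed points are added (Theorem 2).

Admissibility is decidable in intuitionistic logic and in many transitive modal logics [17]. Unification, and therefore admissibility, is undecidable in $\mathbf K$ with the universal modality [22], and Pawlowski [16] has recently shown this for $\mathbf K$ itself. Those proofs use Boolean negation and distributivity, neither of which is available here. Nor can Theorem 1 be obtained from unification, which is decidable for a single diamond (Remark 1). Chvalovský [4] proved that the consequence relation of the full nonassociative Lambek calculus is undecidable; that result concerns derivable rules and uses a binary operator. Lattice-based fixed point logics are studied in [5, 7]. Our result on them contrasts with the decidability of free $\mu$-lattices [18] and of the classical modal $\mu$-calculus [20].

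The proof of Theorem 1 rests on a modal form of Whitman's condition [21], which also underlies the rules $\wedge_L$ and $\vee_R$ of [6]. We use it to force a substitution to commit to one accepting path of a finite automaton. Nesting two such commitments expresses addition. Several other ingredients have precedents: joins of modal words represent finite sets in [2], finite approximants of fixed points serve as unifiers in [12], and joins check computation steps in [4, 14]. The idea of keeping a queue between the two sides of a comparison, which we use for Theorem 2, comes from asynchronous subtyping [3, 13].

**Structure of the paper.** Section 2 fixes notation and collects the properties of LE-logics that we need. In Section 3, we introduce an undecidable problem on regular languages and encode it by sequents and antisequents. In Section 4, we prove the encoding correct and deduce Theorem 1. Section 5 treats refutation axioms and fixed points. Section 6 lists open problems.

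## 2 Preliminaries

We follow the notation of [6, 11]. All signatures are finite.

**Basic normal LE-logics.** A signature consists of disjoint sets $\mathcal F,\mathcal G$ of connectives. Each coordinate $i$ of a connective $k$ has an order-type $\varepsilon_k(i)\in\{1,\partial\}$. An *LE* is a bounded lattice with an operation for each connective. Each $f\in\mathcal F$ preserves finite joins in its coordinates of order-type $1$, and turns finite meets into joins in the others. Empty joins and meets are included. The conditions on $g\in\mathcal G$ are dual. We put $\top^1=\bot^\partial=\top$ and $\bot^1=\top^\partial=\bot$. A *diamond* (resp. *box*) is a unary connective of order-type $1$ in $\mathcal F$ (resp. $\mathcal G$).

The basic logic $\mathbf L$ consists of the sequents $\varphi\vdash\psi$ valid in all LEs, or equivalently in all complete LEs. The logic $\mathbf L^*$ has, in addition, the residuals of each connective in each coordinate. We write $\varphi\le\psi$ when $\varphi\vdash\psi$ belongs to the logic under discussion.

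**Hybrid rules.** A sequent $\varphi\vdash\psi$ is *correct* if $\varphi\le\psi$. An antisequent $\varphi\nvdash\psi$ is *correct* if $\varphi\not\le\psi$. A *hybrid rule* has finitely many premises and one conclusion, each of them a sequent or an antisequent. It is *sound* if every substitution making the premises correct makes the conclusion correct.

A sound rule containing only sequents is *admissible*. A rule containing only antisequents is a *refutation rule*, and a *refutation axiom* if it has no premises. Thus the axiom $\varphi\nvdash\psi$ is sound iff $\varphi\vdash\psi$ is not *unifiable*, that is, has no valid substitution instance.

A *system* is a finite set of sequents and antisequents. A *solution* is a substitution making all of them correct. A rule is unsound iff its premises, together with the opposite of its conclusion, have a solution. Once a substitution is fixed, we use the same symbol for a formula and for its image.

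**Display calculi.** The display calculus $\mathrm{D.LE}$ is sound and complete for $\mathbf L$ and has cut elimination [6, 11]. Adding the introduction rules for the residuals gives a calculus for $\mathbf L^*$, which also has cut elimination by Belnap's theorem [1].

Up to the display postulates, a sequent is an unrooted tree. Its inner nodes are structural connectives $\hat f,\check g$, and its leaves are formulas or structural constants such as $\hat\top,\check\bot$. The axioms contain no inner node. Read from conclusion to premises, every other step of a cut-free derivation is of one of three kinds.

- (a) It rewrites one formula leaf and keeps the rest of the tree in each premise. These are the introduction rules for lattice connectives, together with $f_L$ and $g_R$.
- (b) It deletes a leaf $k(\varphi_1,\dots,\varphi_n)$ and the adjacent structural node. The remaining components, with the $\varphi_i$ attached, are the premises. These are $f_R$ and $g_L$.
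- (c) It cuts an edge and replaces one of the two components by $\hat\top$ or $\check\bot$. These are the weakening rules $\top_W$ and $\bot_W$.

We omit weakenings that change nothing. Backward proof search then terminates, so both logics are decidable and soundness of hybrid rules is a $\Pi^0_1$ property.

**Iterating an operator.** Choose a coordinate of $f\in\mathcal F$. Let $f[x]$ be the formula with $x$ in that coordinate and $\top^{\varepsilon_f(j)}$ in every other coordinate $j$. Define $g[x]$ in the same way, using $\bot^{\varepsilon_g(j)}$.

A *definable diamond* is either a formula $f[x]$ whose chosen coordinate has order-type $1$, or a formula $f[g[x]]$ whose two chosen coordinates have order-type $\partial$. It preserves finite joins. Its structural counterpart is a context with one or two inner nodes, whose side leaves are $\hat\top$ or $\check\bot$.

Order duality exchanges $\mathcal F$ and $\mathcal G$ and does not affect our decision problems. Up to this duality, every iterable signature has a definable diamond. We fix one and denote it by $\Diamond$. Lemmas 1–3 hold for both $\mathbf L$ and $\mathbf L^*$.

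**Lemma 1 (Whitman's condition).** *Let $\delta$ be a possibly empty composition of definable diamonds. Let $\varphi=\varphi_1\wedge\dots\wedge\varphi_m$ and $\psi=\psi_1\vee\dots\vee\psi_n$, with $m,n\ge1$. If $\delta\varphi\le\psi$, then $\delta\varphi_i\le\psi$ for some $i$, or $\delta\varphi\le\psi_j$ for some $j$.*

*Proof.* Let $m=n=2$, and consider the last step of a cut-free derivation of $\hat\delta\varphi\vdash\psi$, where $\hat\delta$ is the structural counterpart of $\delta$. The only formula leaves are a meet in precedent position and a join in succedent position. Hence the step is $\wedge_L$, $\vee_R$ or a weakening.

In the first two cases, its premise is what we need. A component discarded by a weakening is not a single structural constant, so it contains $\varphi$ or $\psi$. Replacing that leaf by $\varphi_1$ or $\psi_1$, respectively, gives a sequent that follows from the same premise.

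The claim is trivial if $m=1$ or $n=1$. The general case follows by induction on $m+n$, using monotonicity. ∎

**Lemma 2.** *For all $\varphi,\psi$ and all sufficiently large $n$, if $\Diamond^n\varphi\le\psi$ then $\Diamond^{n+1}\varphi\le\psi$.*

*Proof.* A *chain of length $n$* in a sequent consists of $n$ consecutive copies of the structural counterpart of $\Diamond$. Suppose that a derivable sequent contains such a chain, and that its formulas contain fewer than $n$ occurrences of non-lattice connectives. We show, by induction on a cut-free derivation, that the sequent stays derivable when the chain is lengthened by one copy. Applied to $\hat\Diamond^n\varphi\vdash\psi$, this proves the lemma.

The sequent is not an axiom. If the last step is of kind (a), every premise contains the chain, and we apply the induction hypothesis and repeat the step.

Suppose the step is of kind (b). If the deleted node is outside the chain, then the chain lies in one premise and we argue as before. Otherwise the deleted node is an end node of the chain, since side leaves are not formulas. One premise then contains $n-1$ of the copies and fewer than $n-1$ non-lattice connectives in its formulas. We lengthen the chain there and repeat the step.

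Suppose the step is of kind (c). If the discarded component misses the chain, we use the induction hypothesis. Otherwise it contains an end node of the chain. We insert the new copy at that end, within the discarded component, and use the same premise. ∎

**Lemma 3.** *There is a fully residuated LE on $\mathcal P(\mathbb Z)$ in which $\Diamond Z=\{n\mid n+1\in Z\}$.*

*Proof.* Interpret each member of $\mathcal F$ as the intersection of its arguments and each member of $\mathcal G$ as their union, after complementing the arguments of order-type $\partial$. Then compose the operation for the outer connective of $\Diamond$ with the shift $Z\mapsto Z-1$. All operations preserve or reverse arbitrary joins or meets as required, so the residuals exist. ∎

We call this LE the *shift algebra*.

**Lemma 4.** *The following hold in $\mathbf L$.*

1. *If $\varphi_1\wedge\varphi_2\le\Diamond\psi$, then $\varphi_i\le\Diamond\psi$ for some $i$.*
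2. *Let $\mathbb F$ be the Lindenbaum algebra, and let $i$ be the chosen coordinate of $f\in\mathcal F$. Let $B$ be the lattice $\mathbb F$ if $\varepsilon_f(i)=1$, and its order dual otherwise. There is a bounded lattice homomorphism $h_f:\mathbb F\to B$ with $h_f(f[x])=x$, which sends all values of the other members of $\mathcal F$ to $\bot_B$.*
3. *If $\Diamond\varphi\le\Diamond\psi$, then $\varphi\le\psi$.*

*Proof.* (1) A cut-free derivation ends in $\wedge_L$ or $\top_W$, possibly followed by $\bot_W$. In each case one conjunct suffices.

(2) On $\mathbb F\times B$, let the connectives act on first components as in $\mathbb F$. Let the second component of $f((x_1,y_1),\dots,(x_n,y_n))$ be $x_i$ if $x_j\ne\bot^{\varepsilon_f(j)}$ for all $j\ne i$, and $\bot_B$ otherwise. For the other members of $\mathcal F$ let the second component be $\bot_B$, and for the members of $\mathcal G$ let it be $\top_B$. This defines an LE. Since $\mathbb F$ is free, the assignment $p\mapsto(p,\bot_B)$ extends to a homomorphism $x\mapsto(x,h_f(x))$, and $h_f$ is as required.

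(3) By (2) and its dual, each of $f[\cdot]$ and $g[\cdot]$ is an order embedding of $\mathbb F$ or of its dual into $\mathbb F$. ∎

## 3 Encoding delays in LE-logics

Let $w$ be a word over $\{0,1\}^2$, viewed as two tracks with positions numbered from $0$. Let $A(w)$ be the set of positions whose upper bit is $1$, and $B(w)$ the set of positions whose lower bit is $1$.

**Definition 1.** The word $w$ *has delay* $M\in\mathbb N$ if $A(w)+M\subseteq B(w)$. The *delay problem* asks whether a given regular language over $\{0,1\}^2$ contains a word with some delay.

**Lemma 5.** *The delay problem is $\Sigma^0_1$-hard.*

*Proof.* Let $T$ be a deterministic Turing machine with a one-way infinite tape, which makes at least two steps on the blank tape. Write configurations as words over an alphabet $\Delta$, listing an initial segment of the tape with the state attached to the scanned cell. Write $C\to C'$ if the two words have equal length and $C'$ follows from $C$ in one step. Placed one above the other, these pairs form a regular language. Hence so do the two-track words

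$$
\begin{array}{cccccccccc}
\star&C_1'&\#&C_2'&\#&\cdots&\#&C_k'&\#&\square\cdots\square\\
\#&C_1&\star&C_2&\#&\cdots&\#&C_k&\#&\omega
\end{array}
$$

where $k\ge2$, $C_i\to C_i'$ for all $i$, $C_1$ is an initial configuration on the blank tape, $C'_k$ is halting, and $\omega\in(\Delta\cup\{\#\})^*$.

Call such a word *$M$-copying* if every upper letter other than $\square$ reappears on the lower track $M$ positions later. In that case the unique lower $\star$ forces $M=|C_1|+1$. Hence $C'_i=C_{i+1}$ for $i<k$, and $T$ halts. Conversely, a halting computation gives a copying word, with $\omega=C'_k\#$.

Number the letters other than $\square$ from $1$ to $m$. On both tracks, replace letter $j$ by $110\,0^{j-1}1\,0^{m-j}0$ and replace $\square$ by $0^{m+4}$. The resulting language is regular. The factor $11$ occurs only at the beginning of a block, and the upper track starts with it. So any delay is of the form $(m+4)M$. Comparing the isolated $1$s shows that $(m+4)M$ is a delay iff the original word is $M$-copying. ∎

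From now on, put $D=\Diamond\Diamond$. An inequality $D^n\varphi\le z$ should be read as saying that $\varphi$ is recorded at position $n$ of $z$.

**Definition 2.** A *scheme* $\mathcal A$ is a finite directed multigraph with an initial state $s_0$ and a final state $s_*\ne s_0$. The final state has no outgoing edges and is reachable from every state. Each edge carries a finite, possibly empty, set of formulas, called its *load*. An *accepting path* is a path from $s_0$ to $s_*$.

Take fresh variables $c,z_1,z_2,u$, and $x_s$ for each $s\ne s_*$. Put $z=z_1\vee z_2$, and let $\pi_e$ be the join of $c$ and the load of $e$. The system $R(\mathcal A)$ consists of

$$
\begin{array}{lll}
(\mathrm R1)&\displaystyle\bigwedge_{e:s\to t}(\pi_e\vee Dx_t)\vdash x_s&(s\ne s_*),\\[3mm]
(\mathrm R2)&x_{s_0}\vdash z,\\[1mm]
(\mathrm R3)&u\vdash c\wedge(\Diamond c\vee Du),\\[1mm]
(\mathrm R4)&u\nvdash z_i\vee\Diamond z&(i=1,2).
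\end{array}
$$

In (R1), the disjunct $Dx_t$ is omitted when $t=s_*$.

The meet in (R1) offers a choice of edges. The purpose of (R3) and (R4) is to prevent this meet from being recorded in $z_1$ or $z_2$ alone. Whitman's condition then forces one edge to be chosen.

**Definition 3.** Let $K$ be a nonempty regular language over $\{0,1\}^2$, and let $a,b,d$ be variables.

The scheme $\mathcal A_0$ has the two states $s_0,s_*$, a loop at $s_0$ with empty load, and an edge $s_0\to s_*$ with load $\{a\}$. We write $c'$ and $y$ for the $c$ and the $z$ of $R(\mathcal A_0)$.

The scheme $\mathcal A_K$ is obtained from a deterministic automaton for $K$. The load of a transition contains $y$ if its upper bit is $1$, contains $b$ if its lower bit is $0$, and contains nothing else. We add a new final state, with an edge of load $\{d\}$ from each accepting state, and delete the states from which it is unreachable. The letters $c$ and $z$ refer to $R(\mathcal A_K)$.

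Put $\theta=(a\vee b)\wedge(c'\vee d)$, and let $v$ be a fresh variable. The system $S_K$ consists of $R(\mathcal A_0)$, $R(\mathcal A_K)$ and

$$
(\mathrm T1)\quad v\vdash\theta\wedge(c\vee Dv),\qquad\qquad(\mathrm T2)\quad v\nvdash z.
$$

**Example 1.** The word with upper track $100$ and lower track $001$ has delay $2$. The intended values of $y$ and $z$ are

$$
y=c'\vee Dc'\vee D^2(c'\vee a),\qquad z=(c\vee y\vee b)\vee D(c\vee b)\vee D^2c\vee D^3(c\vee d).
$$

With a shorter delay in $y$, the variables $a$ and $b$ would be recorded at a common position of $z$. With a longer one, $c'$ and $d$ would be. Conditions (T1) and (T2) exclude both.

## 4 Soundness and completeness of the encoding

Unless stated otherwise, the results of this section apply to both $\mathbf L$ and $\mathbf L^*$, for an iterable signature.

**Lemma 6.** *For every solution of $R(\mathcal A)$ there is an accepting path $e_0,\dots,e_N$ such that $D^n\pi_{e_n}\le z$ for all $n\le N$.*

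*Proof.* Suppose that $D^jc\le z$ for all $j<n$. Unfolding (R3) gives

$$
u\le\bigvee_{j<n}D^j\Diamond c\ \vee\ D^nc\le\Diamond z\vee D^nc .
$$

By (R4), it follows that

$$
D^nc\not\le z_i\vee\Diamond z\qquad(i=1,2).\tag{1}
$$

We build the path one edge at a time. Assume that $e_0,\dots,e_{n-1}$ lead from $s_0$ to a state $s\ne s_*$, that $D^j\pi_{e_j}\le z$ for $j<n$, and that $D^nx_s\le z$. For $n=0$ this is (R2).

Let $\chi$ be the meet in (R1) for $s$. Then $D^n\chi\le z_1\vee z_2$. Since $c\le\chi$, condition (1) shows that $D^n\chi$ is below neither $z_1$ nor $z_2$. By Lemma 1, there is an edge $e_n:s\to t$ with $D^n(\pi_{e_n}\vee Dx_t)\le z$. If $t=s_*$, we are done. Otherwise $D^{n+1}x_t\le z$, and we continue.

Suppose that this never ends. Then $\Diamond^{2n}c\le z$ for all $n$, so (1) holds for all $n$. For large $n$, Lemma 2 gives $\Diamond^{2n+1}c\le z$. Hence $D^{n+1}c\le\Diamond z$, contradicting (1). ∎

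For the converse we need two notions. A solution is *plain* if its values are built from atoms by $\wedge,\vee,\Diamond$, and each antisequent of the system is witnessed by a countermodel in the shift algebra.

A formula is *linear* if it is equivalent to a nonempty join $\lambda$ of formulas $\Diamond^jp$, with $p$ an atom. For such a join, define a valuation in the shift algebra by

$$
V_\lambda(p)=\mathbb Z\setminus\{j\mid\Diamond^jp\text{ is a disjunct of }\lambda\}.
$$

Then $0\notin V_\lambda(\lambda)$.

**Lemma 7.** *Fix a substitution for the variables occurring in the loads of $\mathcal A$, with values built from atoms by $\vee$ and $\Diamond$, under which all formulas in loads are linear. Let $e_0,\dots,e_N$ be an accepting path, and let $p_1,p_2$ be fresh atoms. The substitution extends to a plain solution of $R(\mathcal A)$ in which $c=p_1\vee p_2$ and $z$ is equivalent to $\bigvee_{n\le N}D^n\pi_{e_n}$.*

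*Proof.* Put $c=p_1\vee p_2$ and $z_1=\bigvee_{n\le N}D^np_1$. Let $z_2$ be the join of all $D^np_2$ and all $D^n\varphi$, where $n\le N$ and $\varphi$ is in the load of $e_n$.

*Conditions (R1) and (R2).* For each $s\ne s_*$, choose the first edge $e:s\to t$ of a shortest path to $s_*$. Define $x_s^0=\pi_e\vee Dx^0_t$ by recursion on the distance to $s_*$. Then put

$$
x_s^{k+1}=\bigwedge_{e:s\to t}(\pi_e\vee Dx_t^k).
$$

In both definitions the last disjunct is omitted when $t=s_*$. We have $x^1_s\le x^0_s$, so $x_s^{k+1}\le x_s^k$ for all $k$ by monotonicity. Hence $x_s=x_s^{N+1}$ satisfies (R1). Selecting the conjuncts along the given path yields $x_{s_0}\le\bigvee_{n\le N}D^n\pi_{e_n}$, which is (R2).

*Conditions (R3) and (R4).* Put $u^0=c\wedge\Diamond c$ and $u^{k+1}=c\wedge(\Diamond c\vee Du^k)$. This sequence is increasing, so $u=u^{N+1}$ satisfies (R3).

Let $\lambda=z_i\vee\Diamond z$, which is linear. The atom $p_{3-i}$ occurs in $\lambda$ only at odd depths, none of them greater than $2N+1$. So $V_\lambda(c)$ contains $2N+3$ and all even integers. Hence $2N+2\in V_\lambda(u^0)$, and by induction $2(N+1-k)\in V_\lambda(u^k)$. Thus $0\in V_\lambda(u)\setminus V_\lambda(\lambda)$, which witnesses (R4). ∎

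**Proposition 1.** *If $S_K$ has a solution, then some word in $K$ has a delay. If some word in $K$ has a delay, then $S_K$ has a plain solution.*

*Proof.* Fix a solution. Lemma 6, applied to $\mathcal A_0$, gives a number $M$ such that

$$
D^jc'\le y\quad(j\le M),\qquad D^Ma\le y.
$$

Applied to $\mathcal A_K$, it gives a word $w\in K$, of length $N$ say, such that

$$
\begin{array}{ll}
D^nc\le z\quad(n\le N),&D^ny\le z\quad(n\in A(w)),\\[1mm]
D^Nd\le z,&D^nb\le z\quad(n<N,\ n\notin B(w)).
\end{array}
$$

For $n\le N$, unfolding (T1) gives $v\le\bigvee_{j<n}D^jc\vee D^n\theta\le z\vee D^n\theta$. By (T2),

$$
D^n\theta\not\le z\qquad(n\le N).\tag{2}
$$

Let $n\in A(w)$. If $n+M\ge N$, then $D^Nc'\le D^ny\le z$. Hence $D^N(c'\vee d)\le z$, contradicting (2). So $n+M<N$. We also have $D^{n+M}a\le D^ny\le z$. If $n+M\notin B(w)$, then $D^{n+M}(a\vee b)\le z$, again contradicting (2). Therefore $w$ has delay $M$.

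Conversely, let $w\in K$ have length $N$ and delay $M$. Send $a,b,d$ to distinct atoms. Apply Lemma 7 to the path of $\mathcal A_0$ that takes the loop $M$ times. Then apply it, with two further fresh atoms, to the path of $\mathcal A_K$ determined by $w$. This solves $R(\mathcal A_0)\cup R(\mathcal A_K)$, with $z$ equivalent to the linear formula

$$
\bigvee_{n\le N}D^nc\ \vee\bigvee_{n\in A(w),\ j\le M}D^{n+j}c'\ \vee\bigvee_{n\in A(w)}D^{n+M}a\ \vee\bigvee_{n<N,\ n\notin B(w)}D^nb\ \vee\ D^Nd .
$$

Since $A(w)+M\subseteq B(w)\subseteq\{0,\dots,N-1\}$, the atoms $a$ and $b$ never occur at the same depth, and the atoms of $c'$ never occur at the depth of $d$. Hence $V_z(\theta)=\mathbb Z$. Moreover $2N+2\in V_z(c)$.

Put $v^0=\theta\wedge c$ and $v^{k+1}=\theta\wedge(c\vee Dv^k)$. This sequence is increasing, so $v=v^{N+1}$ satisfies (T1). By induction, $2(N+1-k)\in V_z(v^k)$. Thus $0\in V_z(v)\setminus V_z(z)$, which witnesses (T2). ∎

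It remains to compress $S_K$ into a rule of the required shape.

**Lemma 8.** *Let $S$ be a system written with variables and $\wedge,\vee,\Diamond$, containing at least one sequent and one antisequent. One can compute systems $S'$ and $S''$ of the same kind with the following properties.*

1. *The system $S'$ has the same sequents as $S$ and exactly one antisequent. Every solution of $S'$ solves $S$. If $S$ has a plain solution, then $S'$ has a solution.*
2. *The system $S''$ has exactly one sequent. In $\mathbf L$, every solution of $S''$ solves $S$. If $S$ has a plain solution, then so does $S''$.*

*Proof.* In the shift algebra, a formula built from atoms by $\wedge,\vee,\Diamond$ has value $\emptyset$ when all its atoms do, and value $\mathbb Z$ when all its atoms do. We use this in both parts.

(1) Let $\varphi_i\nvdash\psi_i$ be the antisequents of $S$. Take fresh variables $r,r_i$, and put $\tau_i(x)=(x\vee r_i)\wedge r$. Let $\lambda=\bigwedge_i\tau_i(\varphi_i)$ and $\rho=\bigvee_i\tau_i(\psi_i)$. Replace the antisequents by $\lambda\nvdash\rho$. Since $\varphi_i\le\psi_i$ implies $\lambda\le\rho$, every solution of $S'$ solves $S$.

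Extend a plain solution of $S$ by sending $r$ and the $r_i$ to distinct fresh atoms. If $\lambda\le\rho$, then Lemma 1 gives one of the following inequalities, each of which fails in the shift algebra.

- $r\le\rho$ fails when $r=\mathbb Z$ and all other atoms are empty.
- $\varphi_i\vee r_i\le\rho$ fails when $r_i=\mathbb Z$ and $r=\emptyset$.
- $\lambda\le\tau_i(\psi_i)$ fails in the countermodel to $\varphi_i\vdash\psi_i$, extended by $r_i=\emptyset$ and $r=r_j=\mathbb Z$ for $j\ne i$.

(2) Now let $\varphi_i\vdash\psi_i$ be the sequents of $S$. Take fresh variables $r_i$, and put $\lambda_i=\Diamond\varphi_i\wedge r_i$ and $\rho=\bigvee_i(\Diamond\psi_i\wedge r_i)$. Replace the sequents by

$$
\bigvee_i\lambda_i\vdash\rho,\qquad\Diamond\varphi_i\nvdash\rho,\qquad r_i\nvdash\rho,\qquad\lambda_i\nvdash r_j\quad(j\ne i).
$$

In a solution, $\lambda_i\le\rho$ for each $i$. By Lemma 1 and the new antisequents, $\Diamond\varphi_i\wedge r_i\le\Diamond\psi_i$. We cannot have $r_i\le\Diamond\psi_i$, since this would give $r_i\le\rho$. So parts 1 and 3 of Lemma 4 give $\varphi_i\le\psi_i$.

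Conversely, extend a plain solution of $S$ by sending the $r_i$ to distinct fresh atoms. The new sequent is valid. The three kinds of new antisequent are witnessed by giving the value $\mathbb Z$, respectively, to the old atoms, to $r_i$, and to both, and the value $\emptyset$ to every other atom. ∎

**Theorem 1.** *Let the signature be finite and iterable.*

1. *In $\mathbf L$, soundness of refutation rules of the form*
$$\frac{\varphi\nvdash\psi}{\varphi'\nvdash\psi'}$$
*is $\Pi^0_1$-complete. Equivalently, admissibility of one-premise rules is $\Pi^0_1$-complete.*
2. *In $\mathbf L^*$, admissibility of rules with finitely many premises is $\Pi^0_1$-complete.*

*Proof.* The upper bound was noted in Section 2. For hardness we reduce the delay problem to unsoundness and use Lemma 5. Emptiness of regular languages is decidable, so we may assume $K\neq\emptyset$.

By Proposition 1 and Lemma 8, the system $(S_K'')'$ has a solution in $\mathbf L$ iff some word in $K$ has a delay. It consists of one sequent $\varphi'\vdash\psi'$ and one antisequent $\varphi\nvdash\psi$. So it has a solution iff the displayed rule is unsound.

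Likewise, $S_K'$ has a solution in $\mathbf L^*$ iff some word in $K$ has a delay. It has exactly one antisequent, so it is solvable iff the corresponding rule on sequents is inadmissible. ∎

**Corollary 1.** *For a finite iterable signature, no recursively enumerable set of sound hybrid rules generates all sound one-premise refutation rules of $\mathbf L$ by substitution and composition. Neither $\mathbf L$ nor $\mathbf L^*$ has a recursively enumerable basis of admissible rules.*

*Proof.* Otherwise a $\Pi^0_1$-complete set would be recursively enumerable. ∎

In algebraic terms, the free bounded lattice with one normal unary operator on countably many generators has a decidable word problem, while its quasi-equational theory is $\Pi^0_1$-complete.

**Remark 1.** The premise in Theorem 1(1) cannot be dropped in general. Suppose that the signature consists of one diamond. A unifiable sequent has a unifier without variables. Up to equivalence, the formulas without variables form the chain $\top>\Diamond\top>\Diamond^2\top>\dots>\bot$. This is $\mathbb N\cup\{\infty\}$ with the reverse order, and $\Diamond$ acts on it as the successor. Unifiability therefore reduces to Presburger arithmetic and is decidable.

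## 5 Refutation axioms and fixed points

In this section we work in $\mathbf L$ and assume that the signature contains two diamonds $\Diamond_0,\Diamond_1$. The case of two boxes is dual. Further connectives are allowed: in countermodels we interpret those in $\mathcal F$ as constantly $\bot$ and those in $\mathcal G$ as constantly $\top$. For a word $w=i_1\cdots i_n$ over $\{0,1\}$, we write $w\varphi$ for $\Diamond_{i_1}\cdots\Diamond_{i_n}\varphi$.

A *queue machine* is a finite directed graph without loops or parallel edges. It has an initial state $s_0$ and an accepting state $s_*$, the latter without outgoing edges. Each edge $e:s\to t$ is labelled by two binary words $\alpha_e,\beta_e$, and allows the step $(s,w)\to(t,w')$ whenever $w\alpha_e=\beta_ew'$. Runs start from $s_0$ with the empty word. The machine *accepts* if some run reaches $s_*$. It *rejects* if it does not accept and has no infinite run.

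Every deterministic Turing machine can be effectively simulated by a deterministic machine with one binary queue (see [19]). Loops and parallel edges are removed by subdividing edges. Consequently, no decidable set contains all accepting queue machines and no rejecting one.

Given a queue machine, take atoms $p_s,q_s$ for each state $s$. Define a monotone map $\Phi$ on tuples $(X_s)_s$ by

$$
X_s\mapsto q_s\wedge\bigwedge_{e:s\to t}(p_s\vee\alpha_eX_t)\quad(s\ne s_*),\qquad X_{s_*}\mapsto q_{s_*}\wedge p_{s_*}.
$$

Define a monotone map $\Psi$ on tuples $(Y_s,P_s,Q_s)_s$ by

$$
Y_s\mapsto P_s\vee\bigvee_{e:s\to t}\beta_e(Y_t\wedge Q_t),
$$

$$
P_s\mapsto p_s\vee\Diamond_0P_s\vee\Diamond_1P_s,\qquad Q_s\mapsto q_s\vee\Diamond_0Q_s\vee\Diamond_1Q_s .
$$

Empty meets and joins are omitted. A subscript $s_0$ on a tuple selects its component $X_{s_0}$ or $Y_{s_0}$. The sequent $wX_s\vdash Y_s$ represents the configuration $(s,w)$. The atoms force its two sides to follow the same edges, taking turns.

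**Proposition 2.** *If the machine accepts, then $\Phi^n(\top)_{s_0}\le\Psi^n(\bot)_{s_0}$ for some $n$. If it rejects, then $\Phi^n(\bot)_{s_0}\not\le\Psi^n(\top)_{s_0}$ for some $n$.*

*Proof.* For the first claim, put $X^n=\Phi^n(\top)$ and $(Y^n,P^n,Q^n)=\Psi^n(\bot)$. For $n>|w|$ we have $wp_s\le P^n_s$ and $wq_s\le Q_s^n$. Call $(s,w)$ *good* if $wX_s^n\le Y_s^n$ for all large $n$. Every $(s_*,w)$ is good, since $X^n_{s_*}\le p_{s_*}$ for $n\ge1$.

Suppose that $(s,w)\to(t,w')$ along $e$ and that $(t,w')$ is good. As $X_t^n\le q_t$, we have $w'X_t^n\le Y_t^n\wedge Q^n_t$ for large $n$. Hence

$$
wX_s^{n+1}\le wp_s\vee\beta_ew'X_t^n\le P_s^n\vee\beta_e(Y^n_t\wedge Q^n_t)\le Y_s^{n+1}.
$$

So goodness propagates backwards along an accepting run, and the claim follows.

For the second claim, put instead $X^n=\Phi^n(\bot)$ and $(Y^n,P^n,Q^n)=\Psi^n(\top)$. Now $X^n$ increases and $Y^n$ decreases with $n$. For all $s$ and $k$,

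$$
p_s\wedge q_s\le X_s^{k+1},\qquad Y_s^{k+1}\le P_s^k\vee\bigvee_{e:s\to t}\beta_eQ_t^k.\tag{3}
$$

We use the following observation.

> $(\dagger)$ Let $\chi$ be built from atoms by $\wedge,\Diamond_0,\Diamond_1$. Let $\xi$ be a join of formulas $\gamma P_s^k$ and $\gamma Q_s^k$, where the $\gamma$ are words and every $k$ exceeds the modal depth of $\chi$. If $\chi$ and $\xi$ share no atom, then $\chi\not\le\xi$.

To see this, interpret both diamonds on $\mathcal P(\mathbb N)$ as $Z\mapsto Z+1$. Give the atoms of $\chi$ the value $\mathbb N$ and all other atoms the value $\emptyset$. The value of $\chi$ contains its modal depth, while the value of $\xi$ contains only larger numbers.

Call $(s,w)$ *persistent* if $wX_s^n\le Y_s^n$ for all $n$, or equivalently for infinitely many $n$. We show that a persistent $(s,w)$ with $s\ne s_*$ has a persistent successor. Take $n>|w|+\max_e|\alpha_e|+1$, so that $(\dagger)$ applies throughout.

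*The left side chooses an edge.* Consider $wX_s^{n+1}\le Y_s^{n+1}$. By (3), $(\dagger)$ and the absence of loops, we have:

- $wq_s\not\le Y_s^{n+1}$;
- $wX_s^{n+1}\not\le\beta_eQ_t^n$ for every $e:s\to t$, because $p_s\wedge q_s\le X_s^{n+1}$;
- $wX_s^{n+1}\not\le P_s^n$, because $q_s\wedge\bigwedge_{e:s\to t}\alpha_e(p_t\wedge q_t)\le X_s^{n+1}$.

Lemma 1 therefore gives an edge $e:s\to t$ with $w(p_s\vee\alpha_eX_t^n)\le Y_s^{n+1}$. Putting $\eta=w\alpha_e$, we obtain $\eta X_t^n\le Y_s^{n+1}$.

*The right side follows that edge.* By (3) and $(\dagger)$, $\eta p_t\not\le Y_s^{n+1}$. Applying (3) to $Y^n_t$, and using the absence of parallel edges, we also get

$$
Y_s^{n+1}\le P_s^n\ \vee\ \beta_eP_t^{n-1}\ \vee\bigvee_{e':t\to t'}\beta_e\beta_{e'}Q_{t'}^{n-1}\ \vee\bigvee_{e':s\to t',\ t'\ne t}\beta_{e'}Q_{t'}^n .
$$

The atom $q_t$ does not occur on the right, so $\eta q_t\not\le Y_s^{n+1}$.

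Every conjunct of $X^n_t$ lies above $p_t$ or $q_t$. By Lemma 1, $\eta X_t^n$ must therefore lie below a disjunct of $Y_s^{n+1}$. Since $p_t\wedge q_t\le X_t^n$, observation $(\dagger)$ leaves only

$$
\eta X_t^n\le\beta_e(Y_t^n\wedge Q_t^n).
$$

Evaluate this in $\mathcal P(\{0,1\}^*)$, where $\Diamond_i$ prefixes the letter $i$, and where $p_t$ and $q_t$ contain the empty word. The left side contains $\eta$, so $\eta=\beta_ew'$ for some $w'$. Thus $(s,w)\to(t,w')$, and Lemma 4(3) gives $w'X_t^n\le Y_t^n$.

There are finitely many successors of $(s,w)$, so one of them is obtained for infinitely many $n$. That successor is persistent. It follows that if the initial configuration is persistent, then the machine has an accepting run or an infinite run. This proves the second claim. ∎

A rule on sequents is *derivable* if it holds in every LE under every assignment. The *least fixed point extension* of the language has formulas $\mu x.\varphi$, for $\varphi$ positive in $x$. They are interpreted as least fixed points in complete LEs.

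**Theorem 2.** *Suppose that a finite signature contains two diamonds or two boxes.*

1. *Unifiability of a single sequent in $\mathbf L$ is undecidable. Equivalently, soundness of refutation axioms is undecidable.*
2. *No decidable set of rules contains all derivable rules of $\mathbf L$ and only admissible ones.*
3. *Validity in all complete LEs is undecidable for sequents of the least fixed point extension.*

*Proof.* In each case, a decision procedure would separate the accepting machines from the rejecting ones. Let $\bar x,\bar y$ be tuples of variables, and read sequents between tuples componentwise. We prove (1) last.

(2) Consider the rule with premises $\bar x\vdash\Phi(\bar x)$ and $\Psi(\bar y)\vdash\bar y$, and conclusion $\bar x_{s_0}\vdash\bar y_{s_0}$. In any LE, the premises imply $\bar x\le\Phi^n(\top)$ and $\Psi^n(\bot)\le\bar y$ for all $n$. By Proposition 2, the rule is derivable if the machine accepts.

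The substitution $\bar x=\Phi^n(\bot)$, $\bar y=\Psi^n(\top)$ makes the premises valid for every $n$. By Proposition 2, the rule is inadmissible if the machine rejects.

(3) The components of the least fixed points $\mu\Phi$ and $\mu\Psi$ can be written with nested unary $\mu$, by the usual elimination of one variable at a time. Consider the sequent $(\mu\Phi)_{s_0}\vdash(\mu\Psi)_{s_0}$. Fixed points satisfy the premises of the rule in (2), so this sequent is valid if the machine accepts. We also have $\Phi^n(\bot)\le\mu\Phi$ and $\mu\Psi\le\Psi^n(\top)$ for all $n$. So it fails in some complete LE if the machine rejects.

(1) We first replace the atoms $p_s,q_s$ by formulas without variables. List these atoms as $r_2,\dots,r_{k-1}$, and put

$$
E_i=\Diamond_0^{\,i}\,\Diamond_1\,\Diamond_0^{\,k-i}\qquad(0\le i<k).
$$

Let $(\cdot)^\circ$ replace $\Diamond_0$ by $E_0$, $\Diamond_1$ by $E_1$, and each $r_i$ by $E_i\top$. This translation preserves validity, because $E_0$ and $E_1$ preserve finite joins. Consider the system

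$$
\Phi^\circ(\bar x)\vdash\bar x,\qquad\bar y\vdash\Psi^\circ(\bar y),\qquad\bar x_{s_0}\vdash\bar y_{s_0}.\tag{4}
$$

If the machine accepts, then $\bar x=\Phi^n(\top)^\circ$, $\bar y=\Psi^n(\bot)^\circ$ is a solution for a suitable $n$.

Suppose that the machine rejects. Take $n$, an LE $\mathbb A$ and a valuation $V$ refuting $\Phi^n(\bot)_{s_0}\vdash\Psi^n(\top)_{s_0}$. Any solution of (4) satisfies $\Phi^n(\bot)^\circ\le\bar x$ and $\bar y\le\Psi^n(\top)^\circ$, and so would make the translation of this sequent valid. It therefore suffices to refute the translation.

Let $O_0,O_1$ be the two diamonds of $\mathbb A$. For $2\le i<k$, put $O_i(\bot)=\bot$ and $O_i(x)=V(r_i)$ for $x\ne\bot$. Every $O_i$ preserves finite joins. On the lattice $\mathbb A^k$, with indices taken modulo $k$, define

$$
(\Diamond_0x)_j=x_{j+1},\qquad(\Diamond_1x)_j=O_j(x_j).
$$

This is an LE in which $(E_ix)_0=O_i(x_0)$. By induction on formulas $\varphi$ in the atoms $r_i$, coordinate $0$ of the value of $\varphi^\circ$ is $V(\varphi)$. So the translation fails, and (4) has no solution.

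Finally, list the sequents of (4) as $\varphi_j\vdash\psi_j$, for $0\le j<m$. We claim that they have the same solutions as the single sequent

$$
\bigvee_{j<m}\Diamond_0^{\,j}\Diamond_1\varphi_j\ \vdash\ \bigvee_{j<m}\Diamond_0^{\,j}\Diamond_1\psi_j .
$$

One direction is monotonicity. For the other, let $h_0,h_1$ be the homomorphisms given by Lemma 4(2) for $\Diamond_0,\Diamond_1$. The map $h_1h_0^{\,j}$ sends $\Diamond_0^{\,l}\Diamond_1\chi$ to $\chi$ if $l=j$, and to $\bot$ otherwise. Applying it to both sides gives $\varphi_j\le\psi_j$. ∎

## 6 Conclusions

The calculi of [6] derive every invalid sequent of a basic LE-logic. For iterable signatures, we have shown that no effective calculus can do the same for the sound refutation rules. Adding anticut, or any other recursively enumerable family of sound hybrid rules, does not change this. The hardness argument for Theorem 1(2) uses only Lemmas 1–3. It therefore applies to every axiomatic extension that satisfies Lemmas 1 and 2 and is valid in the shift algebra.

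Several cases remain open. Theorem 1 does not cover signatures whose connectives of positive arity all belong to one family and are antitone in every coordinate, such as the signature of a single negation. It would be interesting to know whether the algorithm of [15] extends to them, since iterability would then be the exact boundary of decidability. We also leave open fixed point logic, and unification with parameters, for a single diamond. Finally, Whitman's condition fails under distributivity, so distributive LE-logics call for a different argument.
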